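# The limits of non-random tuning for ℓ1 least squares LDA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the bound of Li and Jia (2017) on the error ratio of Lassoed linear discriminant analysis can be improved with a non-random tuning parameter. The two classes are Gaussian, with comparable sample sizes and a common covariance matrix whose eigenvalues lie in a fixed interval $[\gamma,M]$. The discriminant direction is $q$-sparse, and the Mahalanobis distance is an unknown point of $[1,D]$. We assume $q\to\infty$, $q\log p=o(n)$ and $p\ge n^{1+c_0}$ for some $c_0>0$. Let $R_n$ be the misclassification rate and $R$ the Bayes error. We find the order of the worst-case median of $\log(R_n/R)$, both for the usual tuning parameter and for the best one. If the sample sizes are equal and $n/D^4\ll q\log^2p\ll n$, the best value is asymptotically $D^2\sqrt{Mq/(216\gamma n)}$. It does not involve $p$, and it is attained only by penalties far below the usual one.

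**Keywords and phrases:** High-dimensional LDA, Lasso, lower bound, tuning parameter, benign overfitting.

## 1. Introduction

Fisher's discriminant direction can be computed by regressing the class labels on the features. Mai, Zou and Yuan [12] added an $\ell_1$ penalty to this regression and obtained the Lassoed LDA. When the classes are well separated, the Bayes error $R$ is tiny, and it is natural to judge the conditional error $R_n$ of a rule by the ratio $R_n/R$. Following [14], the rule is *asymptotically optimal* if this ratio tends to one in probability.

Let $\Delta$ be the Mahalanobis distance and $q$ the number of relevant features. For a tuning parameter $\lambda$ of order $\sqrt{\log p/n}$, Li and Jia [11, Theorem 2.7] proved that

$$R_n/R-1=O\big(\Delta^3\sqrt{q\log p/n}\big)\qquad\text{when }\Delta^6q\log p=o(n).\tag{1.1}$$

The multiplier in $\lambda$ that their proof produces stays between two positive constants for $\Delta\ge1$. One non-random $\lambda$ therefore serves for every distance. We ask for the best bound that any such $\lambda$ can give.

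Related work does not answer this question. Cai and Liu [6] proved a bound similar to (1.1) for a linear programming rule. Cai and Zhang [7] showed that the first-order error cancels, and found the minimax excess risk $(q\log p/n)\exp\{-(1/8+o(1))\Delta^2\}$ for growing $\Delta$. This expression leaves powers of $\Delta$ undetermined. Their rule, like that of [9], uses the data to adapt to $\Delta$. Upper bounds for least squares rules with several classes are given in [3].

In linear regression, Bellec [2] gave lower bounds for the Lasso with small and with large penalties. Exact risks for $p\asymp n$ were obtained in [1] and, for correlated designs, in [8]. For $p\gg n$ and isotropic designs, Wang, Donhauser and Yang [18] showed that the limit $\lambda\downarrow0$ has excess risk asymptotic to the noise variance divided by $\log(p/n)$; see also [10].

We work with well-conditioned covariance matrices, comparable class sizes, $1\le\Delta\le D$, and the growth conditions stated in the abstract. Our results on the worst case of $\log(R_n/R)$ are the following.

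1. For $\lambda$ a large multiple of $\sqrt{\log p/n}$, the order is $\min\{D^2,D^4q\log p/n\}$. Thus the power $\Delta^6$ in the condition of (1.1) can be lowered to $\Delta^4$ and no further.
2. We find the order for the best non-random $\lambda$, for every $D$. With equal class sizes, uniform asymptotic optimality is possible exactly when $D^2q(D^2+\log p)=o(n)$. With unequal class proportions the condition is $D^4q\log p=o(n)$.
3. With equal class sizes and $n/D^4\ll q\log^2p\ll n$, we find the exact constant and the asymptotically unique optimal $\lambda$. Neither depends on $p$.

The optimal penalty in item 3 lies below the noise level for much of the model class. The argument of [11], which requires $\lambda$ to dominate the score, does not apply there. We use the Gaussian comparison method of [15], as do [8, 18]. The additional ingredient is a decoupling lemma, which shows that correlations between features do not affect the cost of overfitting to first order.

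Section 2 states the results and Section 3 discusses them. The proofs are in Section 4.

## 2. Lassoed LDA and the limits of its error ratio

We observe $n_1$ and $n_2$ independent points from $\mathcal N(\mu^{(1)},\Sigma)$ and $\mathcal N(\mu^{(2)},\Sigma)$ in $\mathbb R^p$. Put

$$\delta=\mu^{(1)}-\mu^{(2)},\quad \mu=\tfrac12(\mu^{(1)}+\mu^{(2)}),\quad \beta^*=\Sigma^{-1}\delta,\quad \Delta^2=\delta^T\beta^*,$$

$$n=n_1+n_2,\quad \theta=n_1/n,\quad \tau=\theta(1-\theta),\quad \omega=|n_1-n_2|/n,\quad \ell=\sqrt{\log p/n}.$$

Hats on $\delta,\mu,\Sigma$ denote the usual sample versions, with divisor $n$ in the pooled covariance. Limits are taken as $n\to\infty$. We write $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity, and $a_n\sim b_n$ if it tends to one.

### 2.1. Review of the procedure and the model class

Let $X$ be the centered design matrix and $Y$ the centered vector of $\pm1$ labels. The Lassoed LDA computes

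$$\hat\beta\in\arg\min_b\ \frac1{2n}\|Y-Xb\|_2^2+\lambda\|b\|_1\tag{2.1}$$

and assigns $x$ to the first class when $(x-\hat\mu)^T\hat\beta>0$. This is Algorithm 1 of [11]. With equal priors, its error given the training data is $R_n$, and $R=\Phi(-\Delta/2)$.

Fix $0<\gamma\le M$. For an arbitrary sequence $D\ge1$, let $\mathcal P$ be the class of models with

$$\gamma I\preceq\Sigma\preceq MI,\qquad\|\beta^*\|_0\le q,\qquad1\le\Delta\le D.$$

The following conditions are assumed in all results.

**(A1)** $q\to\infty$, $q\log p=o(n)$, and $p\ge n^{1+c_0}$ for a fixed $c_0>0$.

**(A2)** $\tau$ is bounded away from zero.

Positive constants $c,C$ may change between occurrences. The models in $\mathcal P$ satisfy conditions (C2) and (C4) of [11]. Their condition (C3) holds with probability tending to one, by [13] and $X^TX/n\succeq\hat\Sigma$. Their condition (C1) is allowed but not required.

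For a non-random $\lambda>0$ define

$$\mathcal E_n(\lambda)=\sup_{\mathcal P}\ \operatorname{median}\log(R_n/R),\qquad\mathcal E_n^*=\inf_{\lambda>0}\mathcal E_n(\lambda).$$

Here $\lambda$ may depend on $n_1,n_2,p,q,D,\gamma,M$, but not on the unknown model. The bounds in our proofs hold with probability tending to one, so any fixed quantile could replace the median.

### 2.2. The best non-random tuning

We begin with penalties of the usual size or larger.

**Theorem 2.1.** *There is a constant $C_0$ such that, if $\lambda\ge C_0\sqrt{\log p/n}$, then*

$$\mathcal E_n(\lambda)\asymp D^2\min\{1,\ q\lambda^2D^2\}.$$

A smaller penalty overfits when $\Delta$ is small, but it has less bias when $\Delta$ is large. The next theorem gives the best possible compromise.

**Theorem 2.2.** *We have*

$$\mathcal E_n^*\asymp\frac{D^2q\log p}{n}+\min\left\{\frac{D^4q\log p}{n},\ \ \omega^2+D^2\sqrt{\frac qn}\right\}.\tag{2.2}$$

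*This order is attained by the better of $\lambda=C_0\sqrt{\log p/n}$ and*

$$\lambda_*=\frac1D\left(\frac{128\,M\gamma}{27\,nq}\right)^{1/4}.$$

Call the rule *uniformly asymptotically optimal* if $R_n/R\to1$ in probability along every sequence of models in $\mathcal P$. Asking when (2.2) tends to zero gives the following.

**Corollary 2.3.** *If $\omega\to0$, some non-random tuning is uniformly asymptotically optimal if and only if $D^2q(D^2+\log p)=o(n)$. If $\omega$ is bounded away from zero, the necessary and sufficient condition is $D^4q\log p=o(n)$.*

For example, take $D\asymp\sqrt q$, the scaling discussed in [11]. Then (1.1) requires $q^4\log p=o(n)$. The exact requirement is $q^3\log p=o(n)$ for unequal proportions, and $q^3+q^2\log p=o(n)$ for equal ones.

When the term $D^2\sqrt{q/n}$ governs (2.2), we can identify the constant.

**Theorem 2.4.** *Suppose that $q\log^2p=o(n)$, $D^4q\log^2p/n\to\infty$ and $\omega^2=o(D^2\sqrt{q/n})$. If $\lambda/\lambda_*\to a\in[0,\infty]$, then*

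$$\frac{\mathcal E_n(\lambda)}{D^2\sqrt{Mq/(216\,\gamma n)}}\longrightarrow\max\{a^2,a^{-2}\}.$$

*Hence*

$$\mathcal E_n^*\sim D^2\sqrt{\frac{Mq}{216\,\gamma n}},$$

*and $\mathcal E_n(\lambda)\sim\mathcal E_n^*$ if and only if $\lambda\sim\lambda_*$.*

The constant balances two losses. Shrinkage costs $q\lambda^2D^4/(32\gamma)$ at the largest distance. Overfitting costs $4M/(27n\lambda^2)$ at an intermediate distance of order $\ell/\lambda$. The dimension changes where the second loss is largest, but not its size.

### 2.3. An error expansion and two examples

The theorems follow from an expansion that needs no lower bound on $\lambda$. The population version of the squared loss in (2.1) is

$$L(b)=b^T\Sigma b+\tau(\delta^Tb-2)^2=\sigma^2+\|b-\tilde\beta\|_T^2,$$

where $\|v\|_T^2=v^TTv$ and

$$T=\Sigma+\tau\delta\delta^T,\qquad\sigma^2=\frac{4\tau}{1+\tau\Delta^2},\qquad\tilde\beta=\frac{\sigma^2}2\beta^*.$$

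Note that $\sigma\le1$ and $c\le\sigma\Delta\le2$. The seminorm $\|b\|_\perp^2=b^T\Sigma b-(\delta^Tb)^2/\Delta^2$ measures the departure of $b$ from the direction $\beta^*$.

Let $s_j^2=\Sigma_{jj}$ and $\xi\sim\mathcal N(0,1)$, and put

$$N(t)=\sum_{j=1}^pP(|\xi|>t/s_j),\qquad F(t)=\sum_{j=1}^pE(|\xi|-t/s_j)_+^2.$$

On the half-line where $N(t)<n$, the function $t(1-N(t)/n)$ increases from $0$ to $\infty$. There are therefore unique $t>0$ and $\zeta\in(0,1)$ with

$$\zeta=1-N(t)/n,\qquad t\zeta=\sqrt n\,\lambda/\sigma.\tag{2.3}$$

This is a simplified form of the calibration equation in [1, 8]. Let $\bar b$ minimize $\frac12L(b)+(\lambda/\zeta)\|b\|_1$. With $\varphi=\Phi'$ and $m(x)=\varphi(x)/\Phi(-x)$, define

$$V=\frac{F(t)}n,\qquad B=\frac{\|\bar b\|_\perp^2}{\sigma^2},\qquad\rho^2=V+\frac{qt^2}n,\qquad H=\frac{m(\Delta/2)}{\sigma^2\Delta}.$$

Since $x<m(x)<x+1$ for $x\ge0$, we have $H\asymp\Delta^2$, and $H\sim\Delta^2/8$ as $\Delta\to\infty$.

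**Theorem 2.5.** *Along any sequence of models in $\mathcal P$ and numbers $\lambda>0$ with $q\lambda^2\Delta^2\to0$, we have $\rho\to0$, $\|\hat\beta-\tilde\beta\|_2=O_P(\rho/\Delta)$, and*

$$\log(R_n/R)=H(V+B)+I_n+o_P(\Delta^2\rho^2),$$

*where $c\,\omega^2(1-\zeta)^2\le I_n\le C\omega^2(1-\zeta)^2$. Moreover,*

$$H(V+B)\le U:=H\left\{\frac{2M(1-\zeta)}{t^2}+\frac{qt^2}{\gamma n}\right\}.$$

The terms $V$, $B$ and $I_n$ come from overfitting, shrinkage and the intercept. For a given $\Delta$, the term $V$ depends on $\Sigma$ only through its diagonal. If the diagonal is one and $\lambda\Delta=o(\ell)$, then $V\sim1/\log(p/n)$. This is the value found in [18] for isotropic regression, now with correlated features. Intercept bias of the kind measured by $I_n$ is known for ridge-type and minimum $\ell_2$-norm rules [4, 17].

The lower bounds rest on two examples. The first attains $U$.

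**Proposition 2.6.** *Let $\Sigma_0=\operatorname{diag}(\gamma I_q,MI_{p-q})$. If $\Delta\in[1,D]$ and $q\lambda^2\Delta^2\to0$, then for large $n$ there is a model in $\mathcal P$ with covariance $\Sigma_0$ and distance $\Delta$ for which $H(V+B)\sim U$.*

The second covers penalties too large for the expansion.

**Proposition 2.7.** *There is a constant $C_1$ such that, if $\lambda D\ge C_1\ell$, some model in $\mathcal P$ with $\Delta=D$ has the following property. With probability tending to one, $\hat\beta_j=0$ for all $j\ge2$, and*

$$\log(R_n/R)\ge cD^2\min\{1,q\lambda^2D^2\}.$$

## 3. Conclusions

Over the class $\mathcal P$ and under (A1) and (A2), the best replacement for (1.1) with a non-random penalty is (2.2). For balanced classes and a wide range of distances, it pays to overfit at the smaller distances. For unequal proportions, heavy overfitting shifts the midpoint intercept enough to destroy asymptotic optimality.

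The minimum in (2.2) is a cost of not knowing $\Delta$. Indeed, Theorem 2.5 with the oracle choice $\lambda=\sigma\sqrt{2M\log p/n}$ gives $\log(R_n/R)=O_P(\Delta^2q\log p/n)$. Our lower bounds do not cover data-driven penalties or other intercepts. Our upper bounds hold with probability tending to one, and we do not claim the rate $1-O(p^{-1})$ of [11] for that probability.

## 4. Appendix

We first deduce the results of Section 2.2 from those of Section 2.3. We then prove the expansion and construct the two examples.

Some elementary facts are used throughout. We have $2p\Phi(-t/\sqrt\gamma)\le N(t)\le pe^{-t^2/(2M)}$. Together with (2.3) and (A1), this gives

$$t^2\asymp\log p+n\lambda^2\Delta^2,\qquad\text{and}\qquad t^2\ge2M\log p\ \Longrightarrow\ 1-\zeta\le1/n.\tag{4.1}$$

Also $E(|\xi|-x)_+^2\le2x^{-2}P(|\xi|>x)$, with asymptotic equality as $x\to\infty$. Hence

$$cN(t)/t^2\le F(t)\le2MN(t)/t^2.\tag{4.2}$$

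In particular $V\le2M(1-\zeta)/t^2$ and $\Delta^2\rho^2\le CU$. It also follows that $\rho\to0$ whenever $q\lambda^2\Delta^2\to0$.

### 4.1. Proof of Theorems 2.1, 2.2 and 2.4

It suffices to argue along arbitrary sequences of models, and we pass to subsequences freely. If $q\lambda^2\Delta^2\to0$, Theorem 2.5 and Proposition 2.6 give, with probability tending to one,

$$\log(R_n/R)\le(1+o(1))U+C\omega^2(1-\zeta)^2\quad\text{in every model},\tag{4.3}$$

$$\log(R_n/R)\ge(1-o(1))U+c\,\omega^2(1-\zeta)^2\quad\text{in the model of Proposition 2.6}.\tag{4.4}$$

By (2.3), the two terms of $U$ are

$$U_1=\frac{2m(\Delta/2)}\Delta\cdot\frac{M\zeta^2(1-\zeta)}{n\lambda^2},\qquad U_2=\frac H{\sigma^2}\cdot\frac{q\lambda^2}{\gamma\zeta^2}.\tag{4.5}$$

The factor $2m(\Delta/2)/\Delta$ is bounded. As $\Delta\to\infty$ it tends to one, and $H/\sigma^2\sim\Delta^4/32$. By (4.1),

$$U_2\asymp\Delta^2q\ell^2+\Delta^4q\lambda^2.\tag{4.6}$$

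*Proof of Theorem 2.1.* Take $C_0=\max\{C_1,\sqrt{2M}\}$. The lower bound is Proposition 2.7. The bound $\log(R_n/R)\le\log(1/R)\le CD^2$ always holds, so for the upper bound we may assume $q\lambda^2D^2\to0$. Since $t\ge\sqrt n\lambda$, (4.1) gives $1-\zeta\le1/n$. The right side of (4.3) is then at most $Cq\lambda^2D^4$. ∎

*Proof of Theorem 2.2.* Theorem 2.1 gives $\mathcal E_n(C_0\ell)=O(D^4q\ell^2)$. Since $q\lambda_*^2D^2\asymp\sqrt{q/n}\to0$, (4.3), (4.5) and (4.6) give

$$\mathcal E_n(\lambda_*)\le C\big(D^2\sqrt{q/n}+D^2q\ell^2+\omega^2\big).$$

These two bounds give the upper bound in (2.2).

Now take any sequence $\lambda$. If $q\lambda^2D^2$ is bounded away from zero, then $\lambda D/\ell\to\infty$, and Proposition 2.7 gives $\mathcal E_n(\lambda)\asymp D^2$. This is at least the order in (2.2).

Assume instead that $q\lambda^2D^2\to0$. Applying (4.4) at $\Delta=D$ gives

$$\mathcal E_n(\lambda)\ge c\,(D^2q\ell^2+D^4q\lambda^2).\tag{4.7}$$

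By (2.3) and (4.1), $\zeta\le C\lambda\Delta/\ell$. Choose $c_2>0$ so that $\lambda\Delta\le c_2\ell$ implies $\zeta\le1/2$. If $\lambda\ge c_2\ell$, then (4.7) suffices. Otherwise apply (4.4) at $\Delta=\min\{D,c_2\ell/\lambda\}$, where $t^2\asymp\log p$, to get

$$\mathcal E_n(\lambda)\ge c\left(\omega^2+\min\left\{\frac{D^2}{\log p},\frac1{n\lambda^2}\right\}\right).\tag{4.8}$$

Both $D^2/\log p+D^2q\ell^2$ and $1/(n\lambda^2)+D^4q\lambda^2$ are at least $2D^2\sqrt{q/n}$. Averaging (4.7) and (4.8) finishes the proof. ∎

*Proof of Theorem 2.4.* We have $(\ell/\lambda_*)^2\asymp D^2\sqrt{q/n}\,\log p$, so the hypotheses give $1\ll\ell/\lambda_*\ll D$. The case $a=0$ follows from (4.8). The case $a=\infty$ follows from (4.7) when $q\lambda^2D^2\to0$, and from Proposition 2.7 otherwise.

Let $0<a<\infty$. Then $\omega^2=o(1/(n\lambda^2))$. We claim that

$$\mathcal E_n(\lambda)\sim\max\left\{\frac{4M}{27n\lambda^2},\ \frac{q\lambda^2D^4}{32\gamma}\right\}.\tag{4.9}$$

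At $\lambda_*$ both terms equal $D^2\sqrt{Mq/(216\gamma n)}$, so (4.9) implies the theorem.

For the upper bound, assume that $\zeta\to\zeta_0$. If $\zeta_0=1$, then (4.5) gives $U_1=o(1/(n\lambda^2))$ and $U_2\le(1+o(1))q\lambda^2D^4/(32\gamma)$.

If $\zeta_0<1$, then $t^2\asymp\log p$ by (4.1), and hence $\Delta\asymp\zeta\ell/\lambda$. It follows that $U_2=O(q\ell^4/\lambda^2)=o(1/(n\lambda^2))$. It also follows that either $\zeta_0=0$ or $\Delta\to\infty$. Since $\zeta^2(1-\zeta)\le4/27$, in both cases $U_1\le(1+o(1))4M/(27n\lambda^2)$. Now apply (4.3).

For the lower bound, (4.4) at $\Delta=D$ gives the second term of (4.9). For the first term, let $t_0$ solve $N(t_0)=n/3$ under $\Sigma_0$, and choose $\Delta$ so that $\sigma=3\sqrt n\lambda/(2t_0)$. Since $t_0^2\asymp\log p$, we have $\Delta\asymp\ell/\lambda$. Thus $\Delta\to\infty$ and eventually $\Delta\le D$. For this distance $t=t_0$ and $\zeta=2/3$, so $U_1\sim4M/(27n\lambda^2)$. ∎

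### 4.2. Proof of Theorem 2.5

Write $k=t/\sqrt n$, so that $\lambda/\zeta=\sigma k$. Abbreviate $N=N(t)$ and $F=F(t)$. Since $q,t\to\infty$,

$$n^{-1/2}=o(\rho),\qquad k=o(\rho),\qquad q=o(n\rho^2),\qquad k\sqrt q\le\rho.\tag{4.10}$$

An orthogonal transformation of the observations gives an $(n-1)\times p$ matrix $Z$ with independent $\mathcal N(0,\Sigma)$ rows, independent of the pooled mean $\bar x$. Its first row is $\sqrt{n\tau}(\hat\delta-\delta)^T$, and its other rows have Gram matrix $n\hat\Sigma$. Therefore

$$\tfrac1n\|Y-Xb\|_2^2=b^T\hat\Sigma b+\tau(\hat\delta^Tb-2)^2=\|r(b)\|_2^2,$$

where $r(b)=n^{-1/2}Zb+\sqrt\tau(\delta^Tb-2)e_1$.

Differentiating the sample and population objectives along the rays through their minimizers gives

$$2\tau(2-\hat\delta^T\hat\beta)=\|r(\hat\beta)\|_2^2+\lambda\|\hat\beta\|_1,\qquad2\tau(2-\delta^T\bar b)=L(\bar b)+\sigma k\|\bar b\|_1.\tag{4.11}$$

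We also use $\|\beta^*\|_1\le\Delta\sqrt{q/\gamma}$ and $\|\delta\|_2\le\Delta\sqrt M$.

#### 4.2.1. Three lemmas

**Lemma 4.1 (Convex Gaussian min-max theorem).** *Let the matrix $G$ and the vectors $g,h$ have independent standard normal entries. Let $\Pi$ be positive semidefinite, let $S_1,S_2$ be compact, and let $\psi$ be continuous. Put*

$$O_1=\min_{b\in S_1}\max_{y\in S_2}\{y^TG\Pi b+\psi(b,y)\},$$

$$O_2=\min_{b\in S_1}\max_{y\in S_2}\{\|\Pi b\|_2\,g^Ty-\|y\|_2\,h^T\Pi b+\psi(b,y)\}.$$

*Then $P(O_1<x)\le2P(O_2\le x)$ for every $x$. If both sets are convex and $\psi$ is convex-concave, then also $P(O_1>x)\le2P(O_2\ge x)$.*

For $\Pi=I$ these are inequalities (16) and (21) of [15]. The general case follows by changing variables with $\Pi+\varepsilon I$ and letting $\varepsilon\downarrow0$.

**Lemma 4.2.** *Let $\bar v=(\bar b-\tilde\beta)/\sigma$. There is a subgradient $\nu$ of $\|\cdot\|_1$ at $\bar b$ with $T\bar v=-k\nu$. Moreover,*

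$$B\le\|\bar v\|_T^2\le qk^2/\gamma,\qquad\|\nu\|_2^2\le Cq,\qquad\|\bar b\|_1\le C\sigma\sqrt q.$$

*Proof.* The first statement is the optimality condition. Let $S$ be the support of $\beta^*$. Outside $S$ we have $\nu_j\bar v_j\ge0$, so

$$\|\bar v\|_T^2=-k\nu^T\bar v\le k\|\bar v_S\|_1\le k\sqrt{q/\gamma}\,\|\bar v\|_T.$$

Also $B=\|\bar v\|_\perp^2\le\|\bar v\|_T^2$. Since $T\beta^*=(1+\tau\Delta^2)\delta$,

$$(1+\tau\Delta^2)|\delta^T\bar v|=k|\nu^T\beta^*|\le k\Delta\sqrt{q/\gamma}.$$

Hence $k\|\nu\|_2\le\|\Sigma\bar v\|_2+\tau|\delta^T\bar v|\,\|\delta\|_2\le Ck\sqrt q$. Finally, $L(\bar b)\ge L(\tilde\beta)$ forces $\|\bar b\|_1\le\|\tilde\beta\|_1\le C\sigma\sqrt q$. ∎

Together with (4.2), this proves $H(V+B)\le U$. The next lemma says that coordinatewise soft thresholding nearly solves a correlated pure-noise Lasso problem. Let $[\,\cdot\,]_t$ denote projection onto $[-t,t]^p$.

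**Lemma 4.3 (Decoupling).** *Let $u\sim\mathcal N(0,\Sigma)$ and define*

$$f_j=\operatorname{sign}(u_j)(|u_j|-t)_+/s_j^2,\qquad z=[u-\Sigma f]_t,\qquad\eta=u-\Sigma f-z.$$

*As $t\to\infty$, the following hold uniformly over $p$ and $\gamma I\preceq\Sigma\preceq MI$.*

1. *$E\|\eta\|_2^2=o(F)$ and $\max_jEz_j^2\le C$.*
2. *Both $\|f\|_\Sigma^2$ and $u^Tf-t\|f\|_1$ equal $F+o_P(F)+O_P(1+\sqrt F)$.*
3. *$u^Tf=N+O_P(t\sqrt N)$, and $a^Tf=o_P(\|a\|_2)$ for non-random vectors $a$.*

*Proof.* We repeatedly use the Gaussian Poincaré inequality [5]: $\operatorname{Var}\phi(u)\le ME\|\nabla\phi(u)\|_2^2$ for a Gaussian vector with covariance at most $MI$.

Put $\pi_j=P(|u_j|>t)$ and $\chi_i=\sum_{j\ne i}\Sigma_{ij}f_j$, so that $u-\Sigma f=[u]_t-\chi$. Note that $\sum_j\Sigma_{ij}^2\le M^2$. Distinct coordinates of $u$ have absolute correlation at most $\varrho=1-\gamma/M$. Fix $\varepsilon>0$ with $(1-\varepsilon)^3/(1+\varrho)>1/2$, and let $t'=(1-\varepsilon)t$. We claim that

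$$\sum_iE\big[\chi_i^2\,1\{|u_i|>t'\}\big]=o(F),\qquad\sum_iE(|\chi_i|-\varepsilon t)_+^2=o(F).\tag{4.12}$$

For the first claim, condition on $u_i$ and write $P_j=P(|u_j|>t\mid u_i)$. The Poincaré inequality gives $\operatorname{Var}(\chi_i\mid u_i)\le C\sum_{j\ne i}\Sigma_{ij}^2P_j$.

The conditional mean of $u_j$ is $\Sigma_{ij}u_i/s_i^2$. The expected soft threshold of a normal variable vanishes when the mean is zero. Its derivative in the mean is the probability of leaving $[-t,t]$, which increases with the absolute mean. Thus $|E(f_j\mid u_i)|\le C|\Sigma_{ij}u_i|P_j$, and consequently

$$E(\chi_i^2\mid u_i)\le C(1+u_i^2)\sum_{j\ne i}\Sigma_{ij}^2P_j.$$

Let $s=\max(s_i,s_j)$. If $|u_i|,|u_j|>t'$, then one of $|u_i\pm u_j|$ exceeds $2t'$. This has probability at most $2\exp\{-t'^2/((1+\varrho)s^2)\}$. By Hölder's inequality and $\pi_i+\pi_j\ge ct^{-1}e^{-t^2/(2s^2)}$,

$$E\big[(1+u_i^2)1\{|u_i|>t',|u_j|>t\}\big]\le C\exp\left\{-\frac{(1-\varepsilon)^3t^2}{(1+\varrho)s^2}\right\}\le Ce^{-ct^2}(\pi_i+\pi_j).$$

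The first sum in (4.12) is therefore at most $Ce^{-ct^2}N$, which is $o(F)$ by (4.2).

For the second claim, $\chi_i$ is a centered $K$-Lipschitz function of a standard Gaussian vector, with $K=M^{3/2}/\gamma$. The Poincaré inequality gives $E\chi_i^2\le K^2$ and $\sum_iE\chi_i^2\le CN$. For $l=2,3$, the same inequality and Cauchy–Schwarz give

$$E\chi_i^{2l}=\operatorname{Var}(|\chi_i|^l)+(E|\chi_i|^l)^2\le(l^2+1)K^2E\chi_i^{2l-2}.$$

The second sum in (4.12) is therefore at most $(\varepsilon t)^{-4}\sum_iE\chi_i^6\le CN/t^4=o(F)$.

Part 1 follows from (4.12) and the bounds

$$|\eta_i|\le|\chi_i|1\{|u_i|>t'\}+(|\chi_i|-\varepsilon t)_+,\qquad|z_i|\le|u_i|+|\chi_i|.$$

For part 2, $u^Tf-t\|f\|_1=\sum_js_j^2f_j^2$. This has mean $F$ and its square root is $C$-Lipschitz, so it equals $F+O_P(1+\sqrt F)$. It differs from $\|f\|_\Sigma^2$ by $f^T\chi$. Since $f_i=0$ when $|u_i|\le t$, Cauchy–Schwarz and (4.12) give $E|f^T\chi|=o(F)$.

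For part 3, Gaussian integration by parts gives $Eu^Tf=N$. The Poincaré inequality gives $\operatorname{Var}(u^Tf)\le C\sum_jE[u_j^21\{|u_j|>t\}]\le Ct^2N$. Since $Ef=0$, it also gives $E(a^Tf)^2\le C\|a\|_2^2\max_j\pi_j$. ∎

#### 4.2.2. Proof of Theorem 2.5

Write $b=\bar b+\sigma w$ and $\Lambda(w)=k(\|b\|_1-\|\bar b\|_1)/\sigma$. Then $\hat w=(\hat\beta-\bar b)/\sigma$ minimizes the convex function

$$Q(w)=\frac{\|r(b)\|_2^2}{2\sigma^2}+\zeta\Lambda(w).$$

We work on the ball $\mathcal W=\{\|w\|_T\le3\rho\}$. All remainders below are uniform on this ball.

**Step one: the auxiliary problem.** Let $g_0=Z\beta^*/\Delta$ and $\Pi=(\Sigma-\delta\delta^T/\Delta^2)^{1/2}$. We may write $Z=g_0\delta^T/\Delta+G\Pi$, where $g_0$ and $G$ are independent and standard Gaussian. Thus

$$r(b)=n^{-1/2}G\Pi b+r_0(b),\qquad r_0(b)=\frac{\delta^Tb}{\Delta\sqrt n}\,g_0+\sqrt\tau(\delta^Tb-2)e_1.$$

Write $\frac12\|r\|_2^2=\max_y\{y^Tr-\frac12\|y\|_2^2\}$ and apply Lemma 4.1 conditionally on $g_0$. Restrict $y$ to a ball and then let its radius tend to infinity. The lemma then compares minima of $Q$ over compact sets with those of

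$$Q^a(w)=\tfrac12A(w)_+^2+\zeta\Lambda(w),\qquad A(w)=\frac1\sigma\left\|\frac{\|b\|_\perp}{\sqrt n}g+r_0(b)\right\|_2-\frac{h^T\Pi b}{\sigma\sqrt n}.$$

The levels in this comparison may depend on $g_0$.

To expand $A$, let $v=\bar v+w$ and

$$\mathbf a(b)=\sigma^{-1}\big(\delta^Tb/\Delta,\ \sqrt\tau(\delta^Tb-2),\ \|b\|_\perp\big)^T.$$

Then $\|\mathbf a(b)\|_2^2=1+\|v\|_T^2$ and $\|\mathbf a(b)-\mathbf a(\tilde\beta)\|_2=\|v\|_T=O(\rho)$. The square of the first term of $A$ is $\mathbf a(b)^T\Gamma\mathbf a(b)$, where $\Gamma=I_3+O_P(n^{-1/2})$ is the Gram matrix of $g_0/\sqrt n$, $e_1$ and $g/\sqrt n$. This square therefore equals

$$\hat s^2+\|v\|_T^2+O_P(\rho/\sqrt n),\qquad\text{where }\hat s=\|r_0(\tilde\beta)\|_2/\sigma=1+O_P(n^{-1/2}).$$

Let $u=\Pi h+\xi\delta/\Delta$ with an independent standard normal $\xi$, so that $u\sim\mathcal N(0,\Sigma)$. Since $\Pi\tilde\beta=0$,

$$h^T\Pi b/\sigma=u^Tw+u^T\bar v-\xi\,\delta^Tv/\Delta=u^Tw+O_P(\rho).$$

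Using $T\bar v=-k\nu$ and (4.10), we obtain

$$A(w)=\hat s+\tfrac12\|\bar v\|_T^2+\tfrac12\|w\|_T^2-n^{-1/2}(t\nu+u)^Tw+o_P(\rho^2).\tag{4.13}$$

Define

$$J=A+\Lambda,\qquad J^*=\hat s+\tfrac12\|\bar v\|_T^2-\tfrac12V,\qquad Q^*=\zeta J^*-\tfrac12\zeta^2.$$

The last two quantities are functions of $g_0$, and $J^*=1+o_P(\rho)$. When $A\ge0$ we have the identity

$$Q^a-Q^*=\zeta(J-J^*)+\tfrac12(A-\zeta)^2.\tag{4.14}$$

When $A<0$ the last term is replaced by $\zeta(|A|+\zeta/2)$. In both cases,

$$(Q^a-Q^*)/\zeta\ge J-J^*+\tfrac12\min\{(A-\zeta)^2,1\}.\tag{4.15}$$

**Step two: a lower bound for $J$.** Take $f,z,\eta$ from Lemma 4.3 and put

$$w^0=f/\sqrt n,\qquad w^1=w^0-\beta^*\,\delta^Tw^0/\Delta^2.$$

Then $\delta^Tw^1=0$, so $Tw^1=\Sigma w^1$. Part 3 of the lemma gives $\|w^1-w^0\|_\Sigma=o_P(n^{-1/2})$ and $k\|w^1-w^0\|_1=o_P(\rho^2)$. By parts 2 and 3, for any non-random $d$ with $\|d\|_T\le1$,

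$$\|w^1\|_T^2=V+o_P(\rho^2),\qquad d^TTw^1=o_P(\rho).\tag{4.16}$$

Define $z'_j=t\nu_j$ if $|\nu_j|=1$, and $z'_j=[t\nu_j+z_j]_t$ otherwise. Then $z'/t$ is also a subgradient of $\|\cdot\|_1$ at $\bar b$, so $\Lambda(w)\ge n^{-1/2}z'^Tw$.

Let $\eta'=t\nu+z-z'$. The inequality $x+y-1\le xy$ on $[0,1]^2$ shows that $|\eta'_j|\le|\nu_j||z_j|$. Hence $E\|\eta'\|_2^2\le Cq$, and $\|\eta+\eta'\|_2=o_P(\sqrt n\rho)$.

Since $z'-t\nu-u=-\Sigma f-\eta-\eta'$, completing the square in (4.13) gives

$$J(w)\ge J^*+\tfrac12\|w-w^1\|_T^2-o_P(\rho^2).\tag{4.17}$$

**Step three: a nearly optimal point.** Consider $w=sw^1$ for $s\in[0,2]$. These points lie in $\mathcal W$ with probability tending to one. By Lemmas 4.2 and 4.3, and because $u^T\beta^*/\Delta$ is standard normal,

$$k\nu^Tw^1=o_P(\rho^2),\qquad n^{-1/2}u^T(w^1-w^0)=o_P(\rho^2).$$

Also $\Lambda(sw^1)\le st\|f\|_1/n+o_P(\rho^2)$. Lemma 4.3 and (4.10) give

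$$(u^Tf-t\|f\|_1)/n=V+o_P(\rho^2),\qquad u^Tf/n=1-\zeta+o_P(\rho).$$

Substituting in (4.13), we find, uniformly in $s$,

$$J(sw^1)\le J^*+\tfrac12(s-1)^2V+o_P(\rho^2),\qquad A(sw^1)=1-s(1-\zeta)+o_P(\rho).$$

If $\zeta\ge1/2$, take $s=1$. If $\zeta<1/2$, continuity provides $s=1+o_P(1)$ with $A(sw^1)=\zeta$ exactly, with probability tending to one. In both cases (4.14) gives $Q^a(sw^1)\le Q^*+o_P(\zeta\rho^2)$. With (4.15) and (4.17),

$$\min_{\mathcal W}Q^a=Q^*+o_P(\zeta\rho^2).\tag{4.18}$$

The factor $\zeta$ in the remainder is what allows $\lambda$ to be arbitrarily small.

**Step four: locating the minimizer.** Fix $\varepsilon\in(0,1/2)$ and $d$ as in (4.16). Let $\mathcal G$ be the open set of $w$ for which each of

$$\big|\|w\|_T-\sqrt V\big|,\qquad|d^TTw|,\qquad|\Lambda(w)-1+\zeta|$$

is less than $3\varepsilon\rho$.

By (4.15) and (4.17), with probability tending to one, every $w\in\mathcal W$ with $Q^a(w)\le Q^*+\zeta\varepsilon^2\rho^2$ satisfies

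$$\|w-w^1\|_T\le2\varepsilon\rho,\qquad|A(w)-\zeta|\le2\varepsilon\rho,\qquad|J(w)-J^*|\le\varepsilon^2\rho^2.$$

By (4.16) and $\Lambda=J-A$, all such $w$ lie in $\mathcal G$. Lemma 4.1 then gives $\min_{\mathcal W\setminus\mathcal G}Q\ge Q^*+\zeta\varepsilon^2\rho^2$ with probability tending to one. Applied to (4.18), it also gives $\min_{\mathcal W}Q=Q^*+o_P(\zeta\rho^2)$.

The boundary of $\mathcal W$ does not meet $\mathcal G$. By convexity, every global minimizer of $Q$ therefore lies in $\mathcal G$, with probability tending to one. Since $\varepsilon$ is arbitrary,

$$\|\hat w\|_T^2=V+o_P(\rho^2),\qquad d^TT\hat w=o_P(\rho),\qquad2Q(\hat w)-\zeta\Lambda(\hat w)=\zeta+o_P(\rho).\tag{4.19}$$

In particular $\|\hat\beta-\tilde\beta\|_2=O_P(\sigma\rho)$, as claimed.

**Step five: the direction and the intercept.** We have $R_n=\frac12\Phi(-x-y)+\frac12\Phi(-x+y)$, where

$$x=\frac{\delta^T\hat\beta}{2\|\hat\beta\|_\Sigma},\qquad y=\frac{(\hat\mu-\mu)^T\hat\beta}{\|\hat\beta\|_\Sigma}.$$

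The linear functionals $\delta^Tw$ and $\bar v^T\Pi^2w$ are bounded by $C\|w\|_T$ and $C\rho\|w\|_T$. By (4.19), their values at $\hat w$ are $o_P(\rho)$ and $o_P(\rho^2)$. Since $\|w\|_\perp^2=\|w\|_T^2-(\tau+\Delta^{-2})(\delta^Tw)^2$, we get

$$\|\hat\beta\|_\perp^2=\sigma^2\{V+B+o_P(\rho^2)\}.$$

Both $\delta^T\hat\beta/\Delta$ and $\|\hat\beta\|_\Sigma$ equal $(1+o_P(1))\sigma^2\Delta/2$. It follows that

$$\frac\Delta2-x=\frac{V+B+o_P(\rho^2)}{\sigma^2\Delta}.$$

The derivative of $-\log\Phi(-x)$ is $m(x)$, and $0<m'<1$. Therefore

$$\log\{\Phi(-x)/R\}=H(V+B)+o_P(\Delta^2\rho^2).\tag{4.20}$$

For the intercept, (4.19) shows that the right side of the first identity in (4.11) is $\zeta(\sigma^2+\sigma k\|\bar b\|_1)+o_P(\sigma^2\rho)$. By Lemma 4.2, $L(\bar b)=\sigma^2(1+O(\rho^2))$ and $\sigma k\|\bar b\|_1=O(\sigma^2\rho)$. Subtract the two identities and use $\delta^T(\hat\beta-\bar b)=o_P(\sigma\rho)$. This gives

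$$(\hat\delta-\delta)^T\hat\beta=(1+o(1))\frac{(1-\zeta)\sigma^2}{2\tau}+o_P(\sigma\rho).$$

Now $\hat\mu-\mu=(\bar x-E\bar x)+(\frac12-\theta)(\hat\delta-\delta)$. By independence, the first part contributes a $\mathcal N(0,1/n)$ variable to $y$. Hence

$$y=(1+o_P(1))\frac{(1-2\theta)(1-\zeta)}{2\tau\Delta}+o_P(\rho).\tag{4.21}$$

Finally, differentiation in $y$ shows that

$$\frac{R_n}{\Phi(-x)}=1+m(x)\int_0^{|y|}e^{-s^2/2}\sinh(xs)\,ds.$$

By Bernoulli's inequality, the right side is at most $\cosh(xy)^{m(x)/x}$. For a lower bound, restrict the integral to $s\le\min\{|y|,1/\Delta\}$. With probability tending to one $\Delta/4\le x\le\Delta/2$, and then

$$c\min\{\Delta^2y^2,1\}\le\log\{R_n/\Phi(-x)\}\le C\Delta^2y^2.$$

By (4.21), this logarithm lies between $c\,\omega^2(1-\zeta)^2$ and $C\omega^2(1-\zeta)^2$, up to $o_P(\Delta^2\rho^2)$. Adding (4.20) proves the theorem. ∎

### 4.3. Proof of Proposition 2.6

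The numbers $\sigma,t,k,\zeta$ are determined by $\Sigma_0$, $\Delta$ and $\lambda$, so they may be used to define $\delta$. Put

$$\delta_2=\dots=\delta_q=\frac{2k}\sigma,\qquad\delta_1=\sqrt{\gamma\Delta^2-(q-1)\delta_2^2},\qquad\delta_j=0\quad(j>q).$$

Since $\sqrt q\,\delta_2=O(\rho\Delta)=o(\Delta)$, this is well defined for large $n$, and $\delta_1\ge\delta_2$. The model belongs to $\mathcal P$ and has distance $\Delta$.

Let $\alpha=\tau(2-\delta^T\bar b)$. The optimality condition for $\bar b$ reads $\Sigma_0\bar b+\sigma k\nu=\alpha\delta$. By (4.11), $\alpha\ge\sigma^2/2$, so $\alpha\delta_j\ge\sigma k$ for $j\le q$. With $\mathbf 1_S$ the indicator vector of $\{1,\dots,q\}$, it follows that

$$\bar b=\alpha\beta^*-(\sigma k/\gamma)\mathbf 1_S.$$

Moreover $\delta^T\mathbf 1_S\le\sqrt\gamma\Delta+q\delta_2=o(\sqrt q\,\Delta)$. Therefore

$$B=\frac{k^2}{\gamma^2}\left\{\gamma q-\frac{(\delta^T\mathbf 1_S)^2}{\Delta^2}\right\}\sim\frac{qt^2}{\gamma n}.$$

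The first $q$ coordinates contribute a fraction at most $q/p\to0$ of both $N$ and $F$. All other coordinates have variance $M$. Hence $F\sim2MN/t^2$, that is, $V\sim2M(1-\zeta)/t^2$. ∎

### 4.4. Proof of Proposition 2.7

We use a primal-dual witness, as in [16]. Take $\Sigma=\gamma I$. For a small constant $c_1>0$, put

$$\delta_2=\dots=\delta_q=c_1\min\{\lambda D^2,D/\sqrt q\},\qquad\delta_1=\sqrt{\gamma D^2-(q-1)\delta_2^2},$$

and let the other coordinates vanish. Then $\Delta=D$, and $\delta_1^2\ge\gamma D^2/2$ when $c_1^2\le\gamma/2$.

Let $b^\circ$ minimize (2.1) over the first coordinate axis. Its residual $r=r(b^\circ)$ depends only on the first column of $Z$. The first identity in (4.11) holds for $b^\circ$ as well. Comparing $b^\circ$ with the point $(2/\delta_1,0,\dots,0)$ gives, with probability tending to one,

$$2\sqrt\tau\,|r_1|=\|r\|_2^2+\lambda\|b^\circ\|_1\le C(D^{-2}+\lambda/D).$$

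In particular $\|r\|_2\le C(D^{-1}+\lambda)$.

For $j\ge2$, the partial derivative of $\frac12\|r(b)\|_2^2$ at $b^\circ$ is $n^{-1/2}Z_{\cdot j}^Tr+\sqrt\tau\,\delta_jr_1$. The columns $Z_{\cdot j}$ are independent of $r$. By a Gaussian union bound, with probability tending to one all these derivatives are bounded in absolute value by

$$C\ell(D^{-1}+\lambda)+C\delta_2(D^{-2}+\lambda/D)\le C\lambda\,(C_1^{-1}+\ell+2c_1).$$

This is less than $\lambda$ for large $n$, provided $C_1$ is large and $c_1$ is small. Thus $b^\circ$ solves (2.1). All solutions have the same residual, so the strict inequality forces $\hat\beta_j=0$ for every $j\ge2$.

A rule that uses only the first feature has error at least $\Phi(-x_1)$, where $x_1=\delta_1/(2\sqrt\gamma)$. Since $m(x)>x$,

$$\log\frac{R_n}R\ge\int_{x_1}^{D/2}x\,dx=\frac{(q-1)\delta_2^2}{8\gamma}\ge cD^2\min\{1,q\lambda^2D^2\}.\qquad∎$$
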